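# Sorted-loss Adaptive Regret for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex and smooth functions, small-loss adaptive regret bounds replace $\log T$ by $\log L^*$, where $L^*$ is the cumulative loss of the best decision. This gains only a constant factor unless $L^*$ is subpolynomial in $T$, so we ask whether the sum is the right measure of small losses. We show that the regret is instead governed by $\sum_k \ell_{(k)}/k$, where $\ell_{(k)}$ is the $k$-th largest loss of the comparator. First, we design an algorithm that attains this bound on every interval, in whatever order the losses arrive, without knowing the curvature or the smoothness. In particular, its adaptive regret is bounded by a constant whenever the losses are $p$-summable for some finite $p$. Second, we prove a matching lower bound for every profile of losses. Finally, we extend the upper bound to least squares and show that it fails for general exp-concave functions.

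## 1. Introduction

In online convex optimization (OCO), a learner repeatedly picks $w_t$ from a convex set $\mathcal W$, observes a convex function $f_t$, and pays $f_t(w_t)$. When the environment changes, one asks for small adaptive regret (Hazan & Seshadhri, 2007), meaning that

$$\mathrm{Regret}([r,s])=\sum_{t=r}^s f_t(w_t)-L^*_{r,s},\qquad L^*_{r,s}=\min_{w\in\mathcal W}\sum_{t=r}^s f_t(w),$$

should be small on all intervals at once. For strongly convex functions, Follow-the-Leading-History (FLH) guarantees $O(\log s)$. If the functions are also smooth and nonnegative, Yang et al. (2024) obtain the small-loss bound $O(\log L^*_{1,s}\log L^*_{r,s})$.

Inside a logarithm, however, the cumulative loss says little. Suppose that some decision loses $1/\sqrt t$ in round $t$. The problem becomes noiseless in the limit, yet $\log L^*_{1,s}$ can be half of $\log s$. This leads to our question: *which function of the comparator's losses determines the adaptive regret of strongly convex and smooth functions?*

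The answer is a weighted sum of the sorted losses. Let $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$ be the losses of a fixed decision up to round $s$, and put

$$\|\ell\|_\omega=\sum_k\frac{\ell_{(k)}}{k}.$$

We propose Nested Follow-the-Leading-History (NFLH). Treating the gradient bound, curvature and smoothness as constants, its restarted version has regret $O(1+\|\ell\|_\omega)$ on every interval $[r,s]$. If the reference decision is only piecewise constant, with $K$ pieces, the bound becomes $O(\log(2K)+\|\ell\|_\omega)$.

For bounded losses, $\|\ell\|_\omega$ is at most logarithmic in their sum, and Table 1 shows that it can be far smaller. The bound is optimal for every profile of losses. It also separates two classes whose known small-loss bounds have the same form: smooth exp-concave functions can force $\Omega(\log T)$ regret while $\|\ell\|_\omega$ tends to zero.

*Table 1. Adaptive regret bounds for strongly convex and smooth functions with bounded losses.*

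| Method | General bound | $\ell_t\le\sigma^2$ in all but $m$ rounds | $\ell_{(k)}\le k^{-\gamma}$, $0<\gamma<1$ |
|---|---|---|---|
| FLH | $\log s$ | $\log s$ | $\log s$ |
| Yang et al. (2024) | $\log L^*_{1,s}\log L^*_{r,s}$ | $\log^2(2+m+\sigma^2s)$ | $\log^2 s$ |
| This work | $1+\lVert\ell\rVert_\omega$ | $\log(2+m)+\sigma^2\log s$ | $1/\gamma$ |

**Technical Challenge.** A standard meta-algorithm pays the logarithm of the number of experts divided by its learning rate, and that rate must be safe for the largest gradient. Using a separate learner for each gradient magnitude would avoid this cost, but the magnitude is revealed only after the decision is made. We therefore confine each learner to a small ball around the output of the next coarser one. When the ball blocks a useful move, the blocked component of the gradient is passed to the coarser learner. Each transfer creates a negative regret term, which pays for the additional rounds that the coarser learner processes.

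## 2. Related Work

We review the closest results and the origins of our tools.

### 2.1. Adaptive Regret

FLH starts experts at different times and combines them by Fixed-Share (Herbster & Warmuth, 1998). Its analysis for strongly convex functions appears in Zhang et al. (2018). Zhang et al. (2019) start experts only at markers, which are triggered by accumulated loss, and obtain small-loss bounds for convex functions. Yang et al. (2024) extend this approach to curved functions. We borrow markers, but trigger them by the gradient length that a learner receives.

The gradient-variation interval bounds of Xie et al. (2026) retain logarithms of the cumulative loss. Jacobsen & Cutkosky (2024) give adaptive and small-loss guarantees for linear regression, with terms logarithmic in $T$. We know of no earlier adaptive regret bound that remains constant for all $p$-summable losses.

### 2.2. Static Regret and Universal Algorithms

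Static small-loss bounds under smoothness are given by Srebro et al. (2010), Orabona et al. (2012) and Wang et al. (2020). Sakaue (2026) studies them without smoothness. The universal algorithm of Yang et al. (2027) has a strongly convex bound in which $\log T$ is scaled by the largest observed gradient.

For static regret, our gradient bound has an immediate analogue. Online gradient descent guarantees $\sum_t\|\nabla f_t(w_t)\|^2/(2\lambda t)$ (Hazan et al., 2007), and sorting the gradients only increases this sum. The difficulty lies in achieving such a bound on all intervals.

To handle unknown curvature, we use the quadratic surrogates and tilted weights of MetaGrad and Maler (van Erven & Koolen, 2016; Wang et al., 2019), with the Prod update (Cesa-Bianchi et al., 2007).

### 2.3. Constraint Reductions and Chaining

Our way of splitting a gradient at the boundary of a ball comes from the constraint reductions of Cutkosky & Orabona (2018) and Cutkosky (2020). There the blocked component is dropped, whereas we give it to the learner that controls the center of the ball. Predictions built from successively smaller corrections also appear in algorithmic chaining (Gaillard & Gerchinovitz, 2015).

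## 3. Main Results

After the preliminaries, we give the algorithm, its guarantees and the lower bounds. From now on, $O(\cdot)$ hides only absolute constants.

### 3.1. Preliminaries

**Assumption 3.1.** Each $f_t$ is convex and differentiable, with $\|\nabla f_t(w)\|\le G$ on $\mathcal W$.

**Assumption 3.2.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter $D>0$.

**Assumption 3.3.** Each $f_t$ is nonnegative and $H$-smooth on $\mathbb R^d$.

The learner knows $G$ and $\mathcal W$. Evaluating $f_t$ at $w-\nabla f_t(w)/H$ gives the usual consequence of Assumption 3.3,

$$\|\nabla f_t(w)\|^2\le 2Hf_t(w).\tag{1}$$

A function is $\lambda$-strongly convex if $f(u)\ge f(w)+\langle\nabla f(w),u-w\rangle+\frac\lambda2\|u-w\|^2$ on $\mathcal W$. Applying this in both directions to the endpoints of a diameter shows that $\lambda\le2G/D$. We write $\kappa=H/\lambda$ and $g_t=\nabla f_t(w_t)$.

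**Definition 3.4.** For a finite sequence $a$, let $a_{(k)}$ be the $k$-th largest of the numbers $|a_t|$, and set $\|a\|_\omega=\sum_k a_{(k)}/k$.

In operator theory this is called the Macaev norm (Gohberg & Krein, 1969).

**Lemma 3.5.** *The function $\|\cdot\|_\omega$ is a norm, and it is monotone on nonnegative sequences. For $a\ge0$:*

- *(a) Replacing the entries in each block of a partition by their average does not increase $\|a\|_\omega$.*
- *(b) $\|a\|_\omega\ge\int_0^\infty\ln(1+\#\{t:a_t>\theta\})\,d\theta$.*
- *(c) If $a_t\le M$ for all $t$ and $\sum_ta_t\le L$, then $\|a\|_\omega\le M(2+\ln(1+L/M))$.*
- *(d) $\|a\|_\omega\le p\|a\|_p$ for every $p\ge1$.*

### 3.2. Nested Follow-the-Leading-History

We describe the algorithm after rescaling so that $G=D=1$.

**Levels.** Let $b_j=2^{-j}$ for $j\ge0$. Round $t$ has *level* $k$ if $b_{k+1}<\|g_t\|\le b_k$. Let $n_{j,t}$ count the rounds before $t$ whose level is at most $j$, and let $N_{j,t}$ be the smallest power of two that is at least $n_{j,t}+2$. Define

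$$\epsilon_{j,t}=\frac{b_j}{N_{j,t}^2},\qquad \nu_{j,t}=b_j\epsilon_{j,t},\qquad \delta_{j,t}=\frac{\nu_{j,t}^2}{200}.$$

These quantities are nonincreasing in $t$. Moreover, $\nu_{j,t}$ is a power of $1/2$ and is at most $1/4$.

In each round, level $j$ outputs a point $y_{j,t}$ within distance $\epsilon_{j-1,t}$ of $y_{j-1,t}$. To start this recursion, let $\epsilon_{-1,t}=1$ and let $y_{-1,t}$ be a fixed point of $\mathcal W$.

**Expert-algorithm.** Each level has a pool of experts, initially empty, and a clock, initially zero. After the decision is made, level $j$ receives a part $p_{j,t}$ of the gradient. This defines

$$\tau_{j,t}=\frac{\|p_{j,t}\|}{b_j},\qquad h^\mu_{j,t}(v)=\langle p_{j,t},v-y_{j,t}\rangle+\frac{\mu\tau_{j,t}}{16}\|v-y_{j,t}\|^2 .$$

An expert $e$ has a modulus $\mu_e$ and a weight $W_e$. Its *leader* $m_e$ minimizes, over $\mathcal W$, the sum of the surrogates $h^{\mu_e}_{j,i}$ from the past rounds after its creation. Ties are broken arbitrarily.

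**Meta-algorithm.** Algorithm 1 describes one round. We write $\Pi[x;y,\rho]$ for the projection of $x$ onto the ball with center $y$ and radius $\rho$. Levels that are not visited in Step 3 receive $p_j=0$.

> **Algorithm 1** Nested Follow-the-Leading-History (round $t$, with the index $t$ suppressed)
>
> 1. **For** $j=0,1,2,\dots$
>    - For each expert $e$ of level $j$, set $x_e=\Pi[m_e;\,y_{j-1},\,9b_j/\mu_e]$.
>    - Set $z_j=\sum_eW_e\mu_ex_e/\sum_eW_e\mu_e$, or $z_j=y_{j-1}$ if the pool is empty.
>    - Set $y_j=\Pi[z_j;\,y_{j-1},\,\epsilon_{j-1}]$.
> 2. Submit $w=\lim_jy_j$ and observe $g$. If $g=0$, end the round. Otherwise, let $k$ be the level of the round and set $q_k=g$.
> 3. **For** $j=k,k-1,\dots,0$
>    - If $y_j\ne z_j$ and $\langle q_j,y_j-y_{j-1}\rangle<0$, let $q_{j-1}$ be the orthogonal projection of $q_j$ onto the span of $y_j-y_{j-1}$. Otherwise, let $q_{j-1}=0$.
>    - Give $p_j=q_j-q_{j-1}$ to level $j$. Multiply each of its weights $W_e$ by $1+\frac{\mu_e}{20b_j^2}\langle p_j,y_j-x_e\rangle$.
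>    - Add $\tau_j$ to the clock. If the clock is now at least $1$, call the round a *marker* of level $j$. At a marker, reset the clock to zero, multiply the weights of the level by $1-\delta_j$, and create an expert of weight $\delta_j\mu/2$ for each modulus $\mu\in\{1,\frac12,\dots,\nu_j\}$.

Only finitely many pools are nonempty, so $y_j$ is eventually constant in $j$. All the points $x_e,z_j,y_j$ are convex combinations of points of $\mathcal W$.

Our first theorem does not need smoothness. Define

$$\Gamma_s=G^2+\big\|(\|g_t\|^2)_{t\le s}\big\|_\omega .$$

**Theorem 3.6.** *There is an absolute constant $C\ge1$ with the following property. Under Assumptions 3.1 and 3.2, for every interval $[r,s]$, every $u\in\mathcal W$ and every $\mu\in(0,G/D]$, NFLH satisfies*

$$\sum_{t=r}^s\langle g_t,w_t-u\rangle\le\frac\mu4\sum_{t=r}^s\|w_t-u\|^2+\frac{C\,\Gamma_s}{\mu}.\tag{2}$$

*Consequently, $\mathrm{Regret}([r,s])=O(D\sqrt{(s-r+1)\Gamma_s})$. If $f_r,\dots,f_s$ are $\lambda$-strongly convex, then*

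$$\sum_{t=r}^s\big(f_t(w_t)-f_t(u)\big)+\frac\lambda4\sum_{t=r}^s\|w_t-u\|^2\le\frac{2C\,\Gamma_s}{\lambda}.\tag{3}$$

**Remark.** Since $\Gamma_s\le G^2(2+\ln s)$, the worst-case rate of FLH is preserved without knowledge of $\lambda$ or the horizon.

**Computational Cost.** NFLH uses one gradient per round and creates at most $2t$ markers by round $t$. Replacing gradients of norm below $G/t^2$ by zero adds at most $2GD$ to (2). With this change there are $O(t\log t)$ experts, and each leader is the projection of a weighted average.

### 3.3. From Gradients to Losses

The quantity $\Gamma_s$ depends on the learner's own decisions. To obtain a bound that depends only on the functions, we add a reset in the spirit of Page (1954).

**Restarted NFLH.** Suppose that the current copy of NFLH began in round $t_0$. At the end of round $t$, if $\mathrm{Regret}([t_0,t])\le0$, replace it by a fresh copy. This test requires one offline convex minimization and has no parameters.

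We now define the counterpart of $L^*$. Let $\mathcal P$ be a partition of $[1,s]$ into intervals. Given an interval $J\subseteq[1,s]$ and $t\in J$, let $v_t^J$ be the best fixed decision on $J\cap P$, where $P\in\mathcal P$ contains $t$. Set

$$\Lambda^*_s(\mathcal P)=\max_{J}\big\|(f_t(v_t^J))_{t\in J}\big\|_\omega .$$

We write $\Lambda_s^*$ when $\mathcal P$ has a single piece.

**Theorem 3.7.** *Suppose that Assumptions 3.1–3.3 hold and the functions are $\lambda$-strongly convex. Let $\mathcal P$ be any partition of $[1,s]$ into $K$ intervals. Let $u_1,\dots,u_s\in\mathcal W$ be any sequence that is constant on each piece, and put $\ell_t=f_t(u_t)$. For every $r\le s$, restarted NFLH satisfies*

$$\mathrm{Regret}([r,s])=O\!\left(\frac{G^2}{\lambda}\ln(2\kappa K)+\min\left\{\kappa\Lambda^*_s(\mathcal P),\ \ \kappa^2\|\ell\|_\omega,\ \ \frac{G^2}{\lambda}\ln\Big(1+\frac{H\|\ell\|_1}{G^2}\Big)\right\}\right).$$

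**Remark.** The algorithm knows none of $\lambda$, $H$, $\mathcal P$ and $(u_t)$. The sequence $(u_t)$ only certifies that the problem is benign. Regret is still measured against the best decision on $[r,s]$, which may do much better than $(u_t)$ there.

The third term in the minimum recovers a logarithmic small-loss bound. By Lemma 3.5(d), the second is at most $\kappa^2p\|\ell\|_p$. Thus, if there are finitely many changes and the losses are $p$-summable, a single constant bounds the regret on all intervals of an infinite game.

### 3.4. From Strongly Convex to Least Squares

Least squares is exp-concave in the parameter, but need not be strongly convex in it. In round $t$, the learner sees $\phi_t\in\mathbb R^d$ with $\|\phi_t\|\le1$ and predicts $w_t\in\mathcal W=[-\frac12,\frac12]$. It then pays $f_t(w_t)=\frac12(w_t-o_t)^2$ for an outcome $o_t\in\mathcal W$. In the definitions of regret and $\Lambda_s^*(\mathcal P)$, we replace fixed decisions by the predictors $t\mapsto\langle\theta,\phi_t\rangle$ with $\|\theta\|\le\frac12$.

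We run Algorithm 1 on the scalar predictions. The only change is that the leaders become ridge regression predictors, specified in Appendix B.2. Clipping such predictors is a classical device (Vovk, 2001).

**Theorem 3.8.** *For every partition $\mathcal P$ of $[1,s]$ into $K$ intervals and every $r\le s$, restarted NFLH with ridge experts satisfies*

$$\mathrm{Regret}([r,s])=O\big(d\ln(2dK)+d\,\Lambda_s^*(\mathcal P)\big).$$

### 3.5. Lower Bounds

The norm in Theorem 3.7 cannot be improved for any profile of losses.

**Theorem 3.9.** *Let $\kappa\ge2$ and $a_1\ge\dots\ge a_T\ge0$, with $a_1>0$. There are a domain in $\mathbb R^T$ and a random sequence of $1$-strongly convex functions, satisfying Assumptions 3.1–3.3 with $H=\kappa$ and $G^2=50\kappa a_1$, such that the following hold.*

- *For every realization, the best decision $u$ on $[1,T]$ has $f_t(u)\le2a_t$, and $\Lambda_T^*\le4\|a\|_\omega$.*
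- *Every algorithm, even a randomized one, has*

$$\mathbb E\,\mathrm{Regret}([1,T])\ge\max\Big\{\tfrac12\|a\|_\omega,\ (\kappa-1)\big(\|a\|_\omega-a_1\ln(e\kappa)\big)\Big\}.$$

**Remark.** On these instances, Theorem 3.7 gives $O(\kappa a_1\ln(2\kappa)+\kappa\|a\|_\omega)$. The two bounds therefore agree up to constants for every profile when $\kappa$ is bounded. They also agree in their dependence on $\kappa$ once $\|a\|_\omega\ge2a_1\ln(e\kappa)$.

Exp-concavity alone does not give a bound of this kind.

**Theorem 3.10.** *Let $T\ge256$ and $\mathcal W=[-1,1]$. There is a random sequence of $\frac12$-exp-concave functions, satisfying Assumptions 3.1–3.3 with $G=2$ and $H=3$, such that $\Lambda_T^*\le5T^{-1/4}(1+\ln T)$ for every realization, while every algorithm has*

$$\mathbb E\,\mathrm{Regret}([1,T])\ge\tfrac14\ln\big(1+2\sqrt T/\pi^2\big).$$

## 4. Conclusion

The adaptive regret of strongly convex and smooth functions is governed by the Macaev norm of the comparator's losses. The resulting bound is optimal for every profile, and it can stay constant while the cumulative loss grows polynomially. It extends to least squares, but not to all exp-concave functions.

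Two limitations remain. Our algorithm keeps many more experts than that of Yang et al. (2024), and its restart test uses the past functions. Also, the dependence on $\kappa$ is optimal for $\Lambda_s^*$, but we do not know whether the factor $\kappa^2$ is needed for an arbitrary reference sequence.

## A. Nested Follow-the-Leading-History

We work with $G=D=1$ until the scale is restored. A modulus is called *dyadic* if it belongs to $\{1,\frac12,\frac14,\dots\}$.

### A.1. Proof of Theorem 3.6

We first split the regret of one round among the levels.

**Lemma A.1.** *In every round, for all $j\ge0$:*

- *(a) $\|w-y_j\|\le2\epsilon_j$, $\ \tau_j\le1$, and $\sum_j\tau_j\le2$.*
- *(b) $\langle p_j,y_j-z_j\rangle\le0$.*
- *(c) If the round has level $k$, then for all $u\in\mathcal W$,*
$$\langle g,w-u\rangle\le3\nu_k+\sum_{j\ge0}\big(\langle p_j,y_j-u\rangle-\nu_j\tau_j\big).$$

A level may receive gradients in arbitrarily many rounds. Because of the negative terms in (c), its contribution nevertheless depends only on $n_{j,s}$.

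**Lemma A.2.** *For every level $j$, interval $[r,s]$, point $u\in\mathcal W$ and dyadic $\mu$,*

$$\sum_{t=r}^s\big(\langle p_{j,t},y_{j,t}-u\rangle-\nu_{j,t}\tau_{j,t}\big)\le\frac\mu8\sum_{t=r}^s\tau_{j,t}\|w_t-u\|^2+\frac{920\,b_j^2}{\mu}\ln\frac1{\nu_{j,s}}.$$

The $i$-th round of level $k$ has $N_{k,t}\ge i+1$. Hence the terms $3\nu_k$ in Lemma A.1(c) sum to at most $3\sum_{k\ge0}4^{-k}\sum_{i\ge1}(i+1)^{-2}\le4$. Combining the two lemmas gives

$$\sum_{t=r}^s\langle g_t,w_t-u\rangle\le4+\frac\mu4\sum_{t=r}^s\|w_t-u\|^2+\frac{920}{\mu}\sum_{j\ge0}b_j^2\ln\frac1{\nu_{j,s}}.$$

Since $N_{j,s}\le2(1+n_{j,s})$, we have

$$\ln(1/\nu_{j,s})\le2(j+1)\ln2+2\ln(1+n_{j,s}).$$

Let $a=(\|g_t\|^2)_{t\le s}$. For $\theta\in(b_j^2/16,b_j^2/4]$, at least $n_{j,s}$ entries of $a$ exceed $\theta$. These ranges are disjoint and have length $3b_j^2/16$. Lemma 3.5(b) therefore gives $\sum_jb_j^2\ln(1+n_{j,s})\le\frac{16}3\|a\|_\omega$, and so

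$$\sum_{j\ge0}b_j^2\ln\frac1{\nu_{j,s}}\le3+11\|a\|_\omega .$$

This proves (2) for dyadic $\mu$. Rounding an arbitrary $\mu\in(0,1]$ down to a dyadic value at most doubles the constant. Restoring the scale gives (2) in general.

For (3), take $\mu=\lambda/2\le G/D$ and use strong convexity. For the convex bound, let $n=s-r+1$. If $nG^2\ge\Gamma_s$, take $\mu=\sqrt{\Gamma_s/(nD^2)}$. Otherwise, the regret is at most $nGD\le D\sqrt{n\Gamma_s}$. ∎

### A.2. Proof of Lemma A.1

(a) Since $N_j$ is nondecreasing in $j$, we have $\|w-y_j\|\le\sum_{i\ge j}\epsilon_i\le2\epsilon_j$. The decomposition $q_j=p_j+q_{j-1}$ is orthogonal, so $\|p_j\|\le\|q_j\|\le\|g\|\le b_k$. Thus $\tau_j\le2^{j-k}$ for $j\le k$, and $\tau_j=0$ otherwise.

(b) Suppose that $j\le k$ and $y_j\ne z_j$, as the other cases are trivial. Then $z_j-y_j$ is a positive multiple of $y_j-y_{j-1}$. By construction, $\langle p_j,y_j-y_{j-1}\rangle\ge0$.

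(c) If $q_{j-1}\ne0$, then $\|y_j-y_{j-1}\|=\epsilon_{j-1}$ and $q_{j-1}$ points opposite to $y_j-y_{j-1}$. In all cases,

$$\langle q_j,y_j-u\rangle=\langle p_j,y_j-u\rangle+\langle q_{j-1},y_{j-1}-u\rangle-\epsilon_{j-1}\|q_{j-1}\|.$$

Because $\epsilon_{-1}$ equals the diameter, $y_0=z_0$ and $q_{-1}=0$. Summing over $j$ and using $\epsilon_j\|q_j\|\ge\epsilon_j\|p_j\|=\nu_j\tau_j$, we obtain

$$\langle g,y_k-u\rangle\le\sum_{j=0}^k\langle p_j,y_j-u\rangle-\sum_{j=0}^{k-1}\nu_j\tau_j .$$

Finally, $\langle g,w-y_k\rangle\le2b_k\epsilon_k=2\nu_k$ and $\nu_k\tau_k\le\nu_k$. ∎

### A.3. Proof of Lemma A.2

Fix the level $j$ and drop it from the notation. Write $\mathcal L=\ln(1/\nu_s)\ge\ln4$. We first prove the following claim: if $I\subseteq[1,s]$ is an interval and $\mu$ is dyadic with $\mu\ge\nu_t$ throughout $I$, then

$$-\sum_{t\in I}h_t^\mu(u)\le\frac12\sum_{t\in I}\nu_t\tau_t+\frac{460\,b^2\mathcal L}{\mu}.\tag{4}$$

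**Geometry of the surrogate.** When $\tau_t>0$, put $\xi_t=y_t-8p_t/(\mu\tau_t)$. Then

$$h_t^\mu(v)=\frac{\mu\tau_t}{16}\big(\|v-\xi_t\|^2-\|y_t-\xi_t\|^2\big),\qquad\|y_t-\xi_t\|=\frac{8b}{\mu}.\tag{5}$$

The point $y_t$ is within $\epsilon_{j-1,t}\le b$ of the center of the clipping ball, whose radius is $9b/\mu$. Hence $\xi_t$ lies in that ball. An expert of modulus $\mu$, with leader $m_t$ and clipped output $x_t$, therefore satisfies

$$\|x_t-\xi_t\|\le\min\{\|m_t-\xi_t\|,\ 18b/\mu\},\qquad\|x_t-y_t\|\le10b/\mu.\tag{6}$$

**Rounds up to the first marker.** Let $t_0$ be the first marker in $I$, or the last round of $I$ if there is none. The rounds of $I$ up to $t_0$ have $\sum\tau_t\le2$. By (5), $-h_t^\mu(u)\le4b^2\tau_t/\mu$, so these rounds contribute at most $8b^2/\mu\le6b^2\mathcal L/\mu$.

Let $I'$ be the rest of $I$, and assume that it is nonempty. Since $\mu\ge\nu_{t_0}$, an expert of modulus $\mu$ is created at $t_0$. Let $x_t$ denote its outputs.

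**Meta-regret.** Put $\eta=\mu/(20b^2)$ and $\zeta_t=\eta\langle p_t,y_t-x_t\rangle$. By (6), $|\zeta_t|\le\frac12$. The same holds for every expert, so all weights stay positive.

The multiplicative update changes the total weight of the level by

$$\frac{\sum_eW_e\mu_e}{20b^2}\,\langle p_t,y_t-z_t\rangle,$$

which is nonpositive by Lemma A.1(b). A marker multiplies the total by $1-\delta_t$ and adds at most $\delta_t$. Thus the total weight never exceeds $1$.

Using $\ln(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le\frac12$, together with

$$\zeta_t^2\le\eta^2b^2\tau_t^2\|x_t-y_t\|^2\le\eta\frac{\mu\tau_t}{16}\|x_t-y_t\|^2,$$

we get $\ln(1+\zeta_t)\ge-\eta h_t^\mu(x_t)$. The expert's initial weight is at least $\nu_s^3/400$, its final weight is at most $1$, and $\ln(1-\delta_t)\ge-2\delta_t$. Therefore

$$-\sum_{t\in I'}h_t^\mu(x_t)\le\frac{20b^2}{\mu}\Big(\ln\frac{400}{\nu_s^3}+2\sum_{\text{markers }t\in I'}\delta_t\Big).$$

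Since $b\le1$ and $\nu_t\le\mu$, a marker at $t$ contributes at most $\nu_t/4$. This marker closes a block of rounds in $I'$ on which $\sum_i\tau_i\ge1$ and $\nu_i\ge\nu_t$. The blocks are disjoint, and $\ln(400/\nu_s^3)\le8\mathcal L$. Hence

$$-\sum_{t\in I'}h_t^\mu(x_t)\le\frac{160\,b^2\mathcal L}{\mu}+\frac14\sum_{t\in I'}\nu_t\tau_t.\tag{7}$$

**Expert-regret.** We use the following lemma.

**Lemma A.3.** *Let $S=\sum_{t\in I'}\tau_t$. For every $\delta\in(0,1]$,*

$$\sum_{t\in I'}\big(h_t^\mu(x_t)-h_t^\mu(u)\big)\le\frac{41b^2}{\mu}\Big(\ln\frac e\delta+\delta S\Big).$$

Take $\delta=\nu_s^2/200$, so that $\ln(e/\delta)\le7\mathcal L$. The right side is then at most $287b^2\mathcal L/\mu+\frac14\sum_{t\in I'}\nu_t\tau_t$. Adding (7) and the contribution of the initial rounds proves (4).

**Arbitrary dyadic moduli.** Let $\mu_t=\max\{\mu,\nu_t\}$, and split $[r,s]$ into maximal intervals on which $\mu_t$ is constant. These constants are distinct dyadic numbers that are at least $\mu$, so their reciprocals sum to at most $2/\mu$. Applying (4) on each piece gives

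$$\sum_{t=r}^s\langle p_t,y_t-u\rangle\le\sum_{t=r}^s\tau_t\Big(\frac{\mu_t}{16}\|y_t-u\|^2+\frac{\nu_t}2\Big)+\frac{920\,b^2\mathcal L}{\mu}.$$

We have $\|y_t-u\|\le1$ and $\|y_t-w_t\|^2\le4\epsilon_t^2\le\nu_t$. Hence

$$\frac{\mu_t}{16}\|y_t-u\|^2\le\frac\mu8\|w_t-u\|^2+\frac{\nu_t}8+\frac{\nu_t}{16}.$$

Substituting this into the previous display proves the lemma. ∎

### A.4. Proof of Lemma A.3

Rounds with $\tau_t=0$ contribute nothing and can be ignored. Let $S_t=\sum_{t_0<i\le t}\tau_i$. By (5), the leader $m_{t+1}$ minimizes $\sum_{t_0<i\le t}\tau_i\|v-\xi_i\|^2$ over $v\in\mathcal W$. The be-the-leader inequality (Cesa-Bianchi & Lugosi, 2006, Lemma 3.1) states that

$$\sum_{t\in I'}\tau_t\|m_{t+1}-\xi_t\|^2\le\sum_{t\in I'}\tau_t\|u-\xi_t\|^2.\tag{8}$$

Adding the first-order optimality conditions of $m_t$ and $m_{t+1}$ gives

$$S_t\|m_{t+1}-m_t\|^2\le\tau_t\langle\xi_t-m_t,m_{t+1}-m_t\rangle .$$

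With $\rho_t=\tau_t/S_t\le1$, this implies

$$\|m_{t+1}-m_t\|\le\rho_t\|m_t-\xi_t\|.\tag{9}$$

By (9) and (6),

$$\|m_{t+1}-\xi_t\|^2\ge(1-\rho_t)^2\|x_t-\xi_t\|^2\ge\|x_t-\xi_t\|^2-2\rho_t(18b/\mu)^2.$$

Together with (5) and (8), we obtain

$$\sum_{t\in I'}\big(h_t^\mu(x_t)-h_t^\mu(u)\big)\le\frac{41b^2}{\mu}\sum_{t\in I'}\tau_t\rho_t.\tag{10}$$

Finally, $\rho_t\le\min\{1,1/S_t\}$, so

$$\sum_{t\in I'}\tau_t\rho_t\le\int_0^S\min\{1,1/x\}\,dx\le1+\ln(1+S)\le\ln\frac e\delta+\delta S.$$

The last step uses $1+S\le(1+\delta S)/\delta$. ∎

## B. Restarted NFLH

### B.1. Proof of Theorem 3.7

An *epoch* is the set of rounds played by one copy of NFLH. Let $J$ be a nonempty intersection of an epoch with $[1,s]$, and put

$$\Gamma_J=G^2+\big\|(\|g_t\|^2)_{t\in J}\big\|_\omega .$$

On every subinterval of $J$, inequality (3) holds with $\Gamma_J$ in place of $\Gamma_s$.

**Reduction to one epoch.** The regret on $[r,s]$ is at most the sum of the regrets on its intersections with the epochs. Each completed epoch inside $[r,s]$ contributes at most zero. At most two other intersections remain, and each contributes at most $2C\Gamma_J/\lambda$ for the corresponding $J$. It therefore suffices to bound $\Gamma_J$.

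**The decisions stay close to the best ones.** Write $v_t=v_t^J$ and $V=\sum_{t\in J}\|w_t-v_t\|^2$. No restart occurs before the last round of $J$, and one round lowers the regret by at most $GD$. Hence

$$\sum_{t\in J}\big(f_t(w_t)-f_t(v_t)\big)\ge\mathrm{Regret}(J)\ge-GD\ge-\frac{2G^2}{\lambda}.$$

Apply (3) to each of the at most $K$ pieces $J\cap P$, with its best decision as the comparator, and sum. This gives $\frac\lambda4V\le(2CK\Gamma_J+2G^2)/\lambda$, so

$$V\le16CK\,\Gamma_J/\lambda^2.$$

**Solving for $\Gamma_J$.** Define

$$Q=\big\|(\|\nabla f_t(v_t)\|^2)_{t\in J}\big\|_\omega,\qquad E_t=\|g_t-\nabla f_t(v_t)\|^2,\qquad\gamma=\Gamma_J/G^2\ge1.$$

We have $\|g_t\|^2\le2\|\nabla f_t(v_t)\|^2+2E_t$. Moreover, $E_t\le4G^2$ and $\sum_{t\in J}E_t\le H^2V\le16CK\kappa^2\Gamma_J$. The triangle inequality and Lemma 3.5(c) yield

$$\gamma\le17+\frac{2Q}{G^2}+8\ln(1+4CK\kappa^2)+8\ln\gamma .$$

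Since $8\ln\gamma\le\gamma/2+15$, we conclude that

$$\Gamma_J\le4Q+O\big(G^2\ln(2\kappa K)\big).\tag{11}$$

**Three bounds on $Q$.** First, (1) gives $Q\le2H\Lambda_s^*(\mathcal P)$.

Second, let $\bar\ell_t$ be the average of $\ell$ over the piece $J\cap P$ that contains $t$. The average of the functions on this piece is nonnegative and $\lambda$-strongly convex, and $v_t$ minimizes it over $\mathcal W$. Thus $\frac\lambda2\|u_t-v_t\|^2\le\bar\ell_t$. By smoothness and (1),

$$\|\nabla f_t(v_t)\|^2\le2\|\nabla f_t(u_t)\|^2+2H^2\|u_t-v_t\|^2\le4H\ell_t+4H\kappa\bar\ell_t .$$

Lemma 3.5(a) now gives $Q\le8H\kappa\|\ell\|_\omega$.

Third, (1) and the optimality of $v_t$ on each piece give $\sum_{t\in J}\|\nabla f_t(v_t)\|^2\le2H\|\ell\|_1$. Each term is at most $G^2$, so Lemma 3.5(c) gives $Q\le G^2(2+\ln(1+2H\|\ell\|_1/G^2))$.

Substituting these bounds into (11) proves the theorem. ∎

### B.2. Proof of Theorem 3.8

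As functions of the scalar prediction, the losses have $G=D=H=\lambda=1$. Let $\Theta=\{\theta:\|\theta\|\le\frac12\}$. In the notation of Appendix A.3, an expert created at $t_0$ now uses the leader

$$m_t=\langle\theta_t,\phi_t\rangle\in\mathcal W,\qquad\theta_t=\operatorname*{argmin}_{\theta\in\Theta}\ b^2\|\theta\|^2+\sum_{t_0<i<t}\tau_i\big(\langle\theta,\phi_i\rangle-\xi_i\big)^2,$$

where terms with $\tau_i=0$ are omitted. The proof of Theorem 3.6 uses that the comparator is constant only in Lemma A.3. We redo that lemma for $u_t=\langle\theta,\phi_t\rangle$.

Define

$$A_t=b^2I+\sum_{t_0<i\le t}\tau_i\phi_i\phi_i^\top,\qquad\rho_t=\tau_t\phi_t^\top A_t^{-1}\phi_t=1-\frac{\det A_{t-1}}{\det A_t}.$$

With $\Delta=\theta_{t+1}-\theta_t$, the optimality conditions give $\Delta^\top A_t\Delta\le\tau_t(\xi_t-m_t)\langle\phi_t,\Delta\rangle$. By Cauchy–Schwarz, $|\langle\phi_t,\Delta\rangle|\le\rho_t|m_t-\xi_t|$.

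Replace $m_{t+1}$ in Appendix A.4 by $\langle\theta_{t+1},\phi_t\rangle$. Then (9) holds, and (8) holds with the regularization term $b^2/4$ added to its right side. Hence (10) holds with an additional $\mu b^2/64$. Moreover, for $\delta\in(0,b^2]$,

$$\sum_{t\in I'}\tau_t\rho_t\le\sum_{t\in I'}\ln\frac{\det A_t}{\det A_{t-1}}\le d\ln\Big(1+\frac S{db^2}\Big)\le d\ln\frac1{\delta b^2}+\delta S\le2d\ln\frac1\delta+\delta S.$$

The value $\delta=\nu_s^2/200$ used in Appendix A.3 is at most $b^2$. For this value, Lemma A.3 holds with $2d\ln(e/\delta)$ in place of $\ln(e/\delta)$. Consequently, (3) holds against linear predictors with $2dC$ in place of $C$.

The first three steps of Appendix B.1 now apply with this constant and give $\Gamma_J\le4Q+O(\ln(2dK))$. Finally, $Q\le2\Lambda_s^*(\mathcal P)$ by (1). ∎

## C. Lower Bounds

### C.1. Proof of Theorem 3.9

**Construction.** Let $M=\kappa-1\ge1$, and define

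$$\sigma_t=\sqrt{2a_t/M},\qquad\beta_t=\frac{M\sigma_t}{M+t}.$$

Since $\sigma_t$ is nonincreasing,

$$\sum_{i\ge t}\beta_i^2\le M^2\sigma_t^2\sum_{i\ge1}(M+i)^{-2}\le2a_t.\tag{12}$$

Let $\chi_1,\dots,\chi_T$ be independent uniform signs, and let $e_1,\dots,e_T$ be the standard basis. Set

$$c_t=\sum_{i<t}\chi_i\beta_ie_i,\qquad f_t(w)=\frac12\|w-c_t\|^2+\frac M2\big(\langle w,e_t\rangle-\chi_t\sigma_t\big)^2 .$$

These functions are nonnegative, $1$-strongly convex and $\kappa$-smooth. Take

$$\mathcal W=\{w:\|w\|_\infty\le\sigma_1,\ \|w\|\le2\sqrt{2a_1}\}.$$

On this set, the gradient norm is at most $3\sqrt{2a_1}+2M\sigma_1\le5\sqrt{2Ma_1}\le G$.

**Losses of the best decisions.** Let $J=[p,q]$ have length $n$, and let $\bar a$ be the average of $a$ over $J$. The unconstrained minimizer $v$ of $\sum_{t\in J}f_t$ can be computed coordinate by coordinate. Its $i$-th coordinate is $\chi_i\beta_i$ for $i<p$ and $0$ for $i>q$. For $i\in J$, it is

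$$\chi_i\frac{(q-i)\beta_i+M\sigma_i}{n+M}=\chi_i(\beta_i+\beta_i'),\qquad0\le\beta_i'=\frac{(p-1)\beta_i}{n+M}\le\frac{M\sigma_i}{n+M}.$$

The first expression has absolute value at most $\sigma_i$. Also,

$$\sum_{i\in J}(\beta_i')^2\le\frac{2Mn\bar a}{(n+M)^2}\le\frac{\bar a}2 .$$

Together with (12), this shows that $v\in\mathcal W$. For $t\in J$,

$$f_t(v)\le\sum_{i\ge t}\beta_i^2+\sum_{i\in J}(\beta_i')^2+\frac M2\sigma_t^2\le3a_t+\frac{\bar a}2 .$$

Lemma 3.5(a) gives $\Lambda_T^*\le4\|a\|_\omega$. For $J=[1,T]$, the minimizer is $u=\sum_i\chi_i\beta_ie_i$, and (12) gives $f_t(u)\le2a_t$.

**Regret.** The decision $w_t$ is independent of $\chi_t$, so $\mathbb Ef_t(w_t)\ge M\sigma_t^2/2=a_t$. On the other hand,

$$\sum_tf_t(u)=\sum_t\Big(\frac t2\beta_t^2+\frac M2(\sigma_t-\beta_t)^2\Big)=\sum_t\frac{t\,a_t}{M+t}.$$

The expected regret is therefore at least $\sum_tMa_t/(M+t)$. The first bound follows from $M/(M+t)\ge1/(2t)$. The second follows from

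$$\sum_t a_t\Big(\frac1t-\frac1{M+t}\Big)\le a_1\sum_{t=1}^{\lceil M\rceil}\frac1t\le a_1\ln(e\kappa).\qquad∎$$

### C.2. Proof of Theorem 3.10

Let $\sigma=T^{-1/8}\le\frac12$. For signs $\chi_t$, define

$$f_t(w)=\tfrac12\sigma^2w^2-\chi_t\sigma w+2\sigma^2+(|w|-\sigma)_+^2 .$$

**Assumptions.** This function is convex and $3$-smooth. It is nonnegative on $\mathbb R$ because $(|w|-\sigma)_+^2-\sigma|w|\ge-\frac54\sigma^2$.

For $|w|<\sigma$, we have $f_t''=\sigma^2$ and $|f_t'|\le\frac54\sigma$. For $\sigma<|w|\le1$, we have $f_t''\ge2$ and $|f_t'|\le2$. Thus $f_t''\ge\frac12(f_t')^2$ on both regions. As $f_t'$ is continuous, $\exp(-f_t/2)$ is concave on $\mathcal W$.

Every $f_t$ is increasing for $w\ge\frac32\sigma$ and decreasing for $w\le-\frac32\sigma$. The best decision on any interval therefore lies between these points, where $f_t\le5\sigma^2$. Hence $\Lambda_T^*\le5\sigma^2(1+\ln T)$.

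**Regret.** Draw $m$ from the density $\sigma^{-2}\cos^2(\pi m/(2\sigma^2))$ on $[-\sigma^2,\sigma^2]$. Given $m$, draw the signs independently with mean $m$. Since $|m/\sigma|\le\sigma$,

$$\mathbb E\big[f_t(w_t)-f_t(m/\sigma)\big]\ge\tfrac12\,\mathbb E(\sigma w_t-m)^2 .$$

We apply the van Trees inequality (Gill & Levit, 1995). For a regular one-parameter model, suppose that the prior density vanishes at the endpoints of its interval and has Fisher information $I_0$, and that each of $n$ conditionally independent observations has Fisher information at most $I_1$. Then every estimator has mean squared error at least $1/(nI_1+I_0)$.

Here $I_0=\pi^2/\sigma^4$, and each sign has information $1/(1-m^2)\le2$. The expected regret is therefore at least

$$\frac12\sum_{t=1}^T\frac1{2(t-1)+\pi^2/\sigma^4}\ge\frac14\ln\Big(1+\frac{2T\sigma^4}{\pi^2}\Big),$$

and $T\sigma^4=\sqrt T$. ∎

## D. Supporting Lemmas

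### D.1. Proof of Lemma 3.5

By the rearrangement inequality, $\|a\|_\omega$ is the maximum of $\sum_k|a_{\pi(k)}|/k$ over all permutations $\pi$. It is therefore a monotone, permutation-invariant norm.

(a) The block-averaged sequence is a convex combination of permutations of $a$.

(b) Let $n(\theta)=\#\{t:a_t>\theta\}$. Then $\|a\|_\omega=\int_0^\infty\sum_{k\le n(\theta)}k^{-1}\,d\theta$, and $\sum_{k\le n}k^{-1}\ge\ln(1+n)$.

(c) Assume $L>0$ and let $m=\lceil L/M\rceil$. Since $a_{(k)}\le\min\{M,L/k\}$,

$$\|a\|_\omega\le M(1+\ln m)+L/m\le M\big(2+\ln(1+L/M)\big).$$

(d) The case $p=1$ is immediate. Otherwise, apply Hölder's inequality with $q=p/(p-1)$, and note that $\sum_kk^{-q}\le1+1/(q-1)=p$. ∎
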